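# A Tight Reduction for Learning Sparse Mixtures with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification in a mixture of two spherical Gaussians in dimension $p$ whose means differ in $k$ features. The learner receives $n$ unlabeled points and, for each feature, the output of an arbitrary noisy channel. We show that the polynomial-time sample complexity is $k^2/\Lambda$ up to a factor $p^{o(1)}$, where $\Lambda$ is an explicit second moment of the channel. Above this size, screening followed by one round of self-training finds the features exactly. Below it, no polynomial-time learner has advantage more than $p^{o(1)}\sqrt{\Lambda/k}$, assuming the partite hypergraph planted clique conjecture. The lower bound is an average-case reduction, and it holds even where the presence of a signal is easy to detect. When the side information is a labeled sample, the reduction gives the exact leading constant in the number of labels that efficient learners need.

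## 1 Introduction

### 1.1 Problem Motivation

Sparse Gaussian mixtures have a well-known computational barrier. About $k\log p$ unlabeled points identify the relevant features, but known efficient methods need about $\min(k^2,p)$.

A learner often knows something about the features in advance. It may have a few labeled examples, scores from a related task, or an unreliable list of candidates. We ask how far such information lowers the barrier.

The difficult half of this question is the lower bound. Reductions usually show that the data cannot be told apart from pure noise. Side information can reveal that a signal exists long before it helps to locate the signal. It also gives each feature a different prior, and a reduction must reproduce all of these priors at once.

### 1.2 Previous works

Without side information, the barrier is supported by statistical query bounds [1], low-degree bounds [2], and reductions to sparse PCA and sparse mixtures [3, 4]. Lelarge and Miolane [5] computed the semi-supervised Bayes risk for dense means.

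The closest work is by Azar and Nadler [6]. They take $k=p^\alpha$ and $n=k^\gamma$, with $\alpha<1/2$ and $1<\gamma<2$. The learner also has $2\beta k\log p/\lambda$ labeled examples, where $\lambda$ is the separation. They give an efficient algorithm for $\beta>1-\gamma\alpha$, and a low-degree lower bound on detection for $\beta<1/2-\alpha$. They conjecture that no polynomial-time algorithm succeeds between these values.

Hardness of recovery beyond the detection threshold has mostly been studied through low-degree polynomials [7, 8]. Bresler and Jiang [9] obtained it by reduction for planted dense subgraph. They correct the mean of the null distribution, which does not reach the conjectured threshold. For belief propagation on a hidden community, Saad and Nosratinia [10] found that side information acts through the second moment of its likelihood ratio. Our $\Lambda$ is a truncated quantity of this kind.

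Our reduction uses rejection kernels [11, 12] and rotations by random design matrices [4, 9]. Its auxiliary Gaussian observations are modeled on state evolution for message passing [13].

### 1.3 Summary of Results

1. For every side-information channel, $k^2\log^5p/\Lambda$ unlabeled points suffice in polynomial time (Theorem 1).
2. Under Conjecture 1 below, the exponent of this sample size is optimal among all polynomial-time learners, including those that output nonlinear classifiers (Theorem 2). This is the main result.
3. For labeled examples, the two bounds meet at an explicit constant $\beta_c$ (Corollary 1). The conjecture of [6] follows from Conjecture 1 below $\beta_c$, and it is false above $\beta_c$.

The reduction has two ingredients. The first removes the prior means of the labels and features in a constant number of rounds. The second embeds priors of very different variances in slices of different orders of one hypergraph.

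### 1.4 Organization

Section 2 defines the model and the hardness assumption. Section 3 gives the algorithm and Section 4 the reduction. Section 5 evaluates $\Lambda$ for two kinds of side information, and Section 6 concludes. The appendices contain the remaining proofs.

### 1.5 Notation and Nomenclature

Limits are taken as $p\to\infty$, and inequalities are asserted for large $p$. A quantity is *negligible* if it is $p^{-\omega(1)}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Distances between distributions are in total variation. A *standard Gaussian* array has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes constants that do not depend on $p$.

As is usual for Gaussian problems, algorithms use real arithmetic, can sample Gaussians, and are given the model parameters.

## 2 Model and Problem Definition

Fix $\lambda>0$, and let $1\le k\le p/2$. The vector $\theta\in\{0,\pm1\}^p$ has a uniformly random support of size $k$. Its signs are independent with a fixed law, for example uniform or always $+1$. Put $\mu=\sqrt{\lambda/k}\,\theta$. The $n\ge1$ unlabeled points are the rows of
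$$X=y\mu^\top+Z,$$
where $y$ is uniform on $\{\pm1\}^n$ and $Z$ is standard Gaussian.

The side information is $z=(z_1,\dots,z_p)$. Given $\theta$, the variables $z_j\sim Q(\cdot\mid\theta_j)$ are independent of each other and of $(y,Z)$. The channel $Q$ may depend on $p$. We require only that it can be sampled, and its likelihoods evaluated, in polynomial time.

In the *product model*, the $\theta_j$ are instead independent, and each is nonzero with probability $k/p$. Our model is the product model conditioned on
$$E=\{\theta\text{ has exactly }k\text{ nonzero entries}\}.$$
Since $k$ is a mode of $\mathrm{Bin}(p,k/p)$, we have $\mathbb P(E)\ge1/(p+1)$. In the product model, define
$$\pi_j=\mathbb P(\theta_j\ne0\mid z_j),\qquad \Lambda=1+\mathbb E\sum_j\pi_j^2=1+k\,\mathbb E[\pi_1\mid\theta_1\neq0].\tag{1}$$
Then $1+k^2/p\le\Lambda\le1+k$. Informally, the side information is worth $\Lambda$ exactly known features.

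A learner maps $(X,z)$ to a classifier $f:\mathbb R^p\to\{\pm1\}$ that can be evaluated in polynomial time. With $g$ standard Gaussian, its *advantage* is
$$\mathrm{adv}_\mu(f)=\tfrac12\big|\mathbb Ef(\mu+g)-\mathbb Ef(-\mu+g)\big|.$$
The error probability of $f$ is at least $(1-\mathrm{adv}_\mu(f))/2$. Bounding the distance between the two Gaussians gives
$$\mathrm{adv}_\mu(f)\le\|\mu\|.\tag{2}$$

Our assumption is the partite hypergraph planted clique conjecture of Brennan and Bresler [4]. We need it only for cliques polynomially smaller than the square root of the number of vertices.

**Conjecture 1.** Fix an integer $D\ge3$ and $c>0$. Take $K_0\le B^{1-c}$ known parts of $B$ vertices each. Under the null law, every $D$-set of vertices is a hyperedge independently with probability $1/2$. Under the planted law, we also choose one uniform vertex from each part and add all $D$-sets of chosen vertices. For every sequence of randomized polynomial-time tests, the difference between the two acceptance probabilities tends to zero as $B\to\infty$.

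## 3 A Self-Training Algorithm for Arbitrary Side Information

The algorithm first finds a unit vector that is weakly correlated with $\mu$. The screening step may discard almost all of the relevant features. The algorithm then uses this vector to give soft labels to fresh points, and recovers the discarded features from those labels. Step 2 is diagonal thresholding [14], and step 3 is screening followed by PCA, as in [6].

**Algorithm 1.**

1. Split the points into two halves, with empirical second-moment matrices $\widehat\Sigma_1$ and $\widehat\Sigma_2$.
2. If $\Lambda\le\log^3p$, let $w$ be the coordinate vector of the largest diagonal entry of $\widehat\Sigma_1$.
3. Otherwise, sort $\pi_{(1)}\ge\dots\ge\pi_{(p)}$ and choose $r$ to maximize $r\pi_{(r)}^2$. Let $J$ consist of the top $r$ features. Let $w$ be a top unit eigenvector of the $J\times J$ block of $\widehat\Sigma_1$, padded with zeros.
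4. Compute $(\widehat\Sigma_2-I)w$. Output the signs of its $k$ entries of largest magnitude, and zero elsewhere.

**Theorem 1.** If $n\ge k^2\log^5p/\Lambda$, then Algorithm 1 outputs $\theta$ or $-\theta$ with probability $1-o(1)$.

The proof is in Appendix A.

## 4 Asymptotic Hardness Analysis

We first reduce the simulation of $X$ to that of a rank-one matrix with centered factors (Proposition 1). We then produce such a matrix from a hypergraph (Lemmas 1 and 2). Theorem 2 combines these steps with a test on held-out data.

Fix $\zeta\in(0,1]$. Until Section 4.1, assume that
$$n\Lambda/k^2\le p^{-2\zeta},\qquad \Lambda/k\le p^{-2\zeta}.\tag{3}$$
In particular, $n\le p^2$. Set
$$M=\lceil8/\zeta\rceil,\quad \sigma^2=\frac1{2M+1},\quad K=\lceil p^{1/M}\rceil,\quad B=\lceil K^{1+1/M}\rceil,\quad \tau=\frac1{\log p}.$$

**Proposition 1.** In the product model, one can generate from $(y,\theta,z)$, in polynomial time, a random transcript $H$ that contains $z$ and has the following properties.

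1. Given $H$, all coordinates of $y$ and $\theta$ are independent, and their laws can be computed from $H$.
2. Except with negligible probability, $\sum_j\mathbb P(\theta_j\ne0\mid H)^2\le4\Lambda\log^2p$.
3. Let $\bar y=\mathbb E[y\mid H]$ and $\bar\mu=\mathbb E[\mu\mid H]$, and let $Z_0$ be an independent standard Gaussian matrix. There is a matrix $F$, efficiently computable from $H$, such that
$$\big(\theta,\ z,\ F+(y-\bar y)(\mu-\bar\mu)^\top+\sigma Z_0\big)$$
is within distance $O(p^{-3})$ of $(\theta,z,X)$.

*Sketch of proof.* To supply the term $y\,\mathbb E[\mu\mid z]^\top$, we add a noisy copy of $y$ to the transcript. This moves the posterior mean of $y$, and we compensate with a noisy copy of $\mu$. That in turn moves the posterior mean of $\mu$, and so on. By (3), each round needs polynomially less signal than the previous one. After $M$ rounds the remainder is hidden by the noise. The full proof is in Appendix B.

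Define the index set
$$\mathcal I=\bigsqcup_{\ell=1}^M([K]\times[B])^\ell.$$
We divide level $\ell$ into $K^\ell$ *blocks* of size $B^\ell$, according to the $[K]$-coordinates. A *selector* is a vector in $\{0,1\}^{\mathcal I}$ with exactly one $1$ in each block.

We use Conjecture 1 with $D=2M$ and $K_0=2M(K+1)$. Its size condition holds with $c=1/(2M+2)$.

**Lemma 1.** A randomized polynomial-time map takes the hypergraph and one of $B^{2M}$ *guesses*, and returns $W\in\mathbb R^{\mathcal I\times\mathcal I}$ and $W_0\in\mathbb R^{\mathcal I}$. Let $G$ and $G_0$ be independent standard Gaussian arrays. The following statements hold up to negligible distance.

- Under the null law, for every guess, $(W,W_0)$ is distributed as $(G,G_0)$.
- Under the planted law, the clique determines a correct guess and selectors $u,v$. Given the clique, the correct guess yields $(\tau uv^\top+G,\ \tau v+G_0)$.

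**Lemma 2.** Let $c_1,\dots,c_m$, with $m\le p^2$, be independent, centered and efficiently samplable. Suppose that $|c_j|\le R$ and $\sum_j\mathrm{Var}(c_j)^2\le V^2$. One can sample $\Phi\in\mathbb R^{m\times\mathcal I}$ in polynomial time so that $\Phi u$ has the law of $(c_1,\dots,c_m)$ for every fixed selector $u$. Except with negligible probability,
$$\|\Phi\|^2\le CK^2(V+R^2)\log^4p.$$

Both lemmas are proved in Appendix C. The bound in Lemma 2 involves only the $\ell_2$ norm of the variances, however unequal they are. This is why we use blocks of several sizes, and hence a hypergraph.

### 4.1 Classification Performance

**Theorem 2.** Assume Conjecture 1. Fix $\varepsilon,\zeta>0$, and suppose that $n\le p^{-\varepsilon}k^2/\Lambda$. Then the output $f$ of every polynomial-time learner satisfies
$$\mathbb P\Big(\mathrm{adv}_\mu(f)\ge p^{\zeta}\sqrt{\Lambda/k}\Big)\to0.$$

*Proof.* Decreasing $\zeta$ strengthens the claim, so assume $\zeta\le\min(1,\varepsilon/2)$. Write $\Delta=p^\zeta\sqrt{\Lambda/k}$. Suppose that the probability is at least a constant $\omega>0$ for infinitely many $p$. For these $p$ we have $\Delta\le1$, so (3) holds. We construct a test that contradicts Conjecture 1.

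**One trial.** Given the hypergraph and a guess, perform the following steps.

(a) Draw $(y^\circ,\theta^\circ,z)$ from the product model and generate the transcript $H$. Discard $y^\circ$ and $\theta^\circ$.

(b) Apply Lemma 2 independently to the conditional laws of $y-\bar y$ and of $\mu-\bar\mu$ given $H$. Call the resulting matrices $\Phi$ and $\Psi$.

For $\Phi$ we may take $V=\sqrt n$ and $R=2$. For $\Psi$, property 2 of Proposition 1 allows $V=2\lambda\sqrt\Lambda\log p/k$ and $R^2=4\lambda/k$. We also have $K^2=O(p^{\zeta/4})$ and $\|\bar\mu\|\le2\sqrt{\lambda\Lambda/k}\,\log p$. Hence, except with negligible probability,
$$\|\Phi\|^2\le p^{\zeta/3}\sqrt n,\qquad\|\Psi\|^2\le p^{\zeta/3}\sqrt\Lambda/k,\qquad\|\bar\mu\|\le\Delta/4.\tag{4}$$
If (4) fails, the trial rejects.

(c) Obtain $(W,W_0)$ from Lemma 1. Set
$$\widetilde X=F+\tau^{-1}\Phi W\Psi^\top+N,$$
where $N$ is a fresh centered Gaussian matrix with covariance $\sigma^2I-\tau^{-2}\,\Phi\Phi^\top\otimes\Psi\Psi^\top$. This covariance is positive semidefinite, because (3) and (4) give $\|\Phi\|^2\|\Psi\|^2\le p^{-\zeta/3}$. Run the learner on $(\widetilde X,z)$ to obtain $f$.

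(d) Let $m=\lfloor\tau^2p^{-\zeta/3}k/\sqrt\Lambda\rfloor$. By (3), $m\to\infty$ and $m\Delta^2\ge p^\zeta$. Set
$$\widetilde\mu=\bar\mu+\tau^{-1}\Psi W_0+N',\qquad N'\sim\mathcal N\big(0,\ I/m-\tau^{-2}\Psi\Psi^\top\big).$$
This covariance is positive semidefinite by (4). Draw standard Gaussian vectors $g_1,\dots,g_m$, with average $\bar g$, and uniform signs $s_1,\dots,s_m$. Put $x_l=\widetilde\mu+g_l-\bar g$. The trial accepts if
$$\Big|\frac1m\sum_{l=1}^m s_lf(s_lx_l)\Big|\ge\Delta/2.$$

The test runs $p^2$ trials for each guess, with independent internal randomness. It accepts if any trial accepts. Its running time is polynomial in $p$, and therefore in $B$.

We use the following fact under both laws. If $\widetilde\mu\sim\mathcal N(b,I/m)$, then $x_1,\dots,x_m$ are independent with law $\mathcal N(b,I)$, as one checks from their covariances.

**The null law.** Replace $(W,W_0)$ by $(G,G_0)$, at negligible cost. Conditionally on $H,\Phi,\Psi$ and $f$, we have $\widetilde\mu\sim\mathcal N(\bar\mu,I/m)$. The terms in the test statistic are then independent. By (2) and (4), their mean has magnitude $\mathrm{adv}_{\bar\mu}(f)\le\Delta/4$.

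Hoeffding's inequality bounds the acceptance probability by $2e^{-m\Delta^2/32}$, which is negligible. By a union bound over the trials, the test accepts with probability $o(1)$.

**The planted law.** Condition on the clique, and consider one trial with the correct guess. Define
$$y=\bar y+\Phi u,\qquad\mu=\bar\mu+\Psi v,\qquad \theta=\sqrt{k/\lambda}\,\mu.$$
By Lemma 2, $(y,\theta)$ is a draw from the posterior given $H$. Thus $(y,\theta,H)$ has exactly the joint law considered in Proposition 1.

Up to negligible distance, Lemma 1 and the choices of $N$ and $N'$ give
$$\widetilde X=F+(y-\bar y)(\mu-\bar\mu)^\top+\sigma Z_0,\qquad\widetilde\mu=\mu+g/\sqrt m.$$
Here $Z_0$ and $g$ are standard Gaussian, independent of each other and of $(H,\Phi,\Psi)$. By Proposition 1, $(\theta,z,\widetilde X,\widetilde\mu)$ is within distance $O(p^{-3})$ of the product model together with an independent observation $\mu+g/\sqrt m$.

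Conditioning on $E$ multiplies this distance by $O(p)$. So, given $E$, the learner achieves $\mathrm{adv}_\mu(f)\ge\Delta$ with probability at least $\omega-o(1)$. By Hoeffding's inequality, the trial then accepts with probability at least $\omega-o(1)$ given $E$.

With the clique fixed, the event $E$ depends only on the trial's own $(H,\Psi)$. These pairs are independent across trials and independent of the hypergraph. Since $\mathbb P(E)\ge1/(p+1)$, some trial satisfies $E$ with probability $1-o(1)$. The first such trial, jointly with the hypergraph, has the law of a single trial conditioned on $E$. The test therefore accepts with probability at least $\omega-o(1)$, which contradicts Conjecture 1. ∎

The bound on the advantage is itself tight up to $p^{o(1)}$ when the signs are positive and $\Lambda\ge\log^2p$. In that case $\sum_j\pi_j^2$ and $\sum_j\pi_j\theta_j$ both concentrate around $\Lambda-1$. So the classifier $\mathrm{sign}\langle\pi,x\rangle$ has advantage of order $\sqrt{\Lambda/k}$, using no unlabeled data. Polynomially below the threshold, unlabeled data can improve on this classifier by at most a subpolynomial factor.

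## 5 Labeled Examples and Imperfect Feature Lists

### 5.1 Labeled examples

Fix $\alpha\in(0,1/2)$, $\gamma\in(1,2)$ and $\beta>0$. Let $k=p^{\alpha+o(1)}$ and $n=k^{\gamma+o(1)}$, and give the learner $L=(2\beta+o(1))k\log p/\lambda$ additional labeled examples. With $\delta=(\gamma-1)\alpha$, define
$$\beta_c=\begin{cases}(1-\gamma\alpha)/2,&\delta\ge(1-\alpha)/3,\\[2pt]\big(\sqrt{1-\alpha+\delta}-\sqrt\delta\,\big)^2,&\delta<(1-\alpha)/3.\end{cases}$$

**Corollary 1.** If $\beta>\beta_c$, then $\theta$ can be recovered exactly in polynomial time with probability $1-o(1)$. If $\beta<\beta_c$ and Conjecture 1 holds, then there is $c>0$ such that every polynomial-time learner has error at least $1/2-p^{-c}$ with probability $1-o(1)$.

*Proof.* Write the labeled examples as $(x_l,s_l)$. The statistic $z=L^{-1/2}\sum_ls_lx_l$ has law $\mathcal N(\nu\theta,I)$, where $\nu^2=(2\beta+o(1))\log p$. Conversely, the labeled sample can be simulated from $z/\sqrt L$ as in step (d). The labeled sample is therefore equivalent to this Gaussian channel.

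The posterior $\pi_j$ is within a constant factor of the minimum of $1$ and $k/p$ times the likelihood ratio. For positive signs this ratio is $e^{\nu z_j-\nu^2/2}$. Any other sign law changes $\mathbb E[\pi_1\mid\theta_1\ne0]$ by at most a constant factor, because $z_1$ stochastically dominates $-z_1$ when $\theta_1=1$.

Substitute $z_1=\nu+t\sqrt{2\log p}$ in (1). Laplace's method gives $\Lambda=1+kp^{e(\beta)+o(1)}$, where
$$e(\beta)=\max_t\Big[-t^2+\min\big(0,\ \alpha-1+\beta+2t\sqrt\beta\big)\Big]=\begin{cases}\alpha-1+2\beta,&\beta\le\frac{1-\alpha}3,\\[2pt]-\frac{(1-\alpha-\beta)^2}{4\beta},&\frac{1-\alpha}3<\beta<1-\alpha,\\[2pt]0,&\beta\ge1-\alpha.\end{cases}$$
Consequently,
$$n\Lambda/k^2=k^{\gamma-2+o(1)}+p^{\delta+e(\beta)+o(1)}.$$
The function $e$ increases strictly on $(0,1-\alpha)$, and $\beta_c$ solves $e(\beta)=-\delta$.

For $\beta>\beta_c$, Theorem 1 recovers $\pm\theta$. The sign is determined by the fact that $\langle\theta,z\rangle>0$ with probability $1-o(1)$. For $\beta<\beta_c$, both $n\Lambda/k^2$ and $\Lambda/k$ are polynomially small, so Theorem 2 applies with a small $\zeta$. ∎

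The lower bound also covers feature selection. With positive signs, a set $\widehat S$ of $k$ features that contains a constant fraction of the support gives the classifier $\mathrm{sign}\sum_{j\in\widehat S}x_j$, whose advantage is a positive constant.

We always have $1/2-\alpha<\beta_c<1-\gamma\alpha$, so the threshold lies strictly inside the region left open in [6]. For example, at $\alpha=0.4$ and $\gamma=1.5$ that region is $0.1<\beta<0.4$, and $\beta_c=0.2$.

### 5.2 Imperfect feature lists

Suppose that $z_j\in\{0,1\}$ marks a list of candidate features. Let its recall be $r_0=\mathbb P(z_j=1\mid\theta_j\ne0)>0$ and its precision be $q_0=\mathbb P(\theta_j\ne0\mid z_j=1)\ge k/p$.

Then $\pi_j=q_0$ on the list and $\pi_j\le k/p$ off it. By (1), $\Lambda$ is within a factor two of $1+k^2/p+kr_0q_0$. The threshold in Theorems 1 and 2 is therefore of order
$$\min\Big(k^2,\ p,\ \frac{k}{r_0q_0}\Big).$$
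The list matters only through the product of its recall and precision.

## 6 Conclusions and Future Extensions

We determined the exponent of the polynomial-time sample complexity of sparse Gaussian classification for every coordinatewise side-information channel. For labeled examples, this fixes the leading constant in the number of labels. The upper bound is unconditional. The lower bound assumes the partite planted clique conjecture for hypergraphs of every constant order, and we do not know whether the conjecture for graphs suffices. It would also be useful to treat side information that is dependent across features, and mixtures with unknown covariance.

## Appendix A. Proof of Theorem 1

Given $\theta$, each point has second-moment matrix $\Sigma=I+\mu\mu^\top$ and is sub-Gaussian, with a constant that depends only on $\lambda$. We first show that, with probability $1-o(1)$,
$$\langle w,\mu\rangle^2\ge\frac{\lambda\Lambda}{k\log^3p}.\tag{5}$$

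*Case 1* ($\Lambda\le\log^3p$). Here $n\ge k^2\log^2p$. By Bernstein's inequality, with probability $1-o(1)$ every diagonal entry of $\widehat\Sigma_1-\Sigma$ has magnitude at most $C\sqrt{\log p/n}=o(1/k)$. The chosen coordinate then lies in the support. So $\langle w,\mu\rangle^2=\lambda/k$, and (5) holds.

*Case 2* ($\Lambda>\log^3p$). Work first in the product model. By the Chernoff bound, $\sum_j\pi_j^2\ge(\Lambda-1)/2$ except with negligible probability. The choice of $r$ gives $\pi_{(j)}^2\le r\pi_{(r)}^2/j$ for every $j$. Summing over $j$ yields
$$r\pi_{(r)}^2\ge\frac{\Lambda}{3\log p}.$$

Let $k_J$ be the number of support features in $J$. Given $z$, it is a sum of independent Bernoulli variables whose mean is at least $r\pi_{(r)}\ge\frac13\log^2p$. Except with negligible probability, $k_J\ge r\pi_{(r)}/2$, and hence
$$k_J\ge\frac{k_J^2}{r}\ge\frac\Lambda{12\log p}.$$
The failure probability remains negligible after conditioning on $E$.

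Now fix such $\theta$ and $z$, and put $\lambda_J=\lambda k_J/k$. Then $r/(n\lambda_J^2)=O(\log^{-4}p)$. The covariance estimation bound [15, Theorem 4.7.1] gives
$$\mathbb E\big\|(\widehat\Sigma_1-\Sigma)_{J\times J}\big\|\le C\big(\sqrt{r/n}+r/n\big)=o(\lambda_J).$$
With probability $1-o(1)$ this norm is at most $\lambda_J/4$. The top eigenvalue of $\Sigma_{J\times J}$ is $1+\lambda_J$, so
$$1+\langle w,\mu\rangle^2=w^\top\Sigma w\ge1+\lambda_J/2.$$
This proves (5).

*Self-training.* Given $\theta$, the vector $w$ is independent of $\widehat\Sigma_2$. The mean of $(\widehat\Sigma_2-I)w$ is $\langle w,\mu\rangle\mu$. By Bernstein's inequality, with probability $1-o(1)$ every coordinate is within $C\sqrt{\log p/n}$ of its mean. By (5) and the assumption on $n$, the nonzero means have magnitude at least $\lambda\log p/\sqrt n$. Step 4 therefore returns $\mathrm{sign}(\langle w,\mu\rangle)\,\theta$. ∎

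## Appendix B. Proof of Proposition 1

**Auxiliary observations.** For $t\ge1$, set
$$a_t=p^{-\zeta(t-1)}\,\frac\Lambda k\log^3p,\qquad b_t=na_t\log^3p,\qquad\rho_t=\frac{\lambda b_t}k.$$
By (3), $a_t\le1$ and $\rho_t\le p^{-\zeta}$. For $t=1,\dots,M$, draw fresh standard Gaussian vectors $g_t\in\mathbb R^n$ and $h_t\in\mathbb R^p$. Let
$$\xi_t=\sqrt{a_t}\,y+g_t,\qquad\eta_t=\sqrt{b_t}\,\mu+h_t=\sqrt{\rho_t}\,\theta+h_t.$$
Define the posterior means
$$\bar y_t=\mathbb E[y\mid\xi_1,\dots,\xi_t],\qquad\bar\mu_t=\mathbb E[\mu\mid z,\eta_1,\dots,\eta_t].$$
Their increments are $d_t=\bar y_t-\bar y_{t-1}$ and $e_t=\bar\mu_t-\bar\mu_{t-1}$ for $t\ge1$. Here $\bar y_0=0$, and we put $e_0=\bar\mu_0$.

**Size of the increments.** Consider the event that $\sum_j\pi_j^2\le\Lambda\log^2p$ and that all entries of all $g_t$ and $h_t$ have magnitude at most $\log p$. By Chernoff and Gaussian tail bounds, its complement has negligible probability. We claim that on this event
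$$\|d_t\|^2\le\sigma^2b_t\quad(1\le t\le M),\qquad\|e_t\|^2\le\sigma^2a_{t+1}\quad(0\le t\le M).\tag{6}$$

First, $\|e_0\|^2\le(\lambda/k)\sum_j\pi_j^2\le\sigma^2a_1$.

Next, $\bar y_{t,i}=\tanh\big(\sum_{s\le t}\sqrt{a_s}\,\xi_{s,i}\big)$. Since $\tanh$ is 1-Lipschitz, $|d_{t,i}|\le2\sqrt{a_t}\log p$. This gives $\|d_t\|^2\le4na_t\log^2p\le\sigma^2b_t$.

Finally, observing $\eta_t$ multiplies the unnormalized posterior weight of $\theta_j=x$ by
$$\exp\big(\sqrt{\rho_t}\,x\,\eta_{t,j}-\rho_tx^2/2\big)=1+O(\sqrt{\rho_t}\log p).$$
The same estimate holds for the normalized probabilities. As $M$ is constant and $\rho_t\le p^{-\zeta}$, the posterior probability of $\theta_j\ne0$ never exceeds $2\pi_j$. Moreover,
$$|e_{t,j}|\le C\pi_j\sqrt{\rho_t/k}\,\log p.$$
Summing squares and using (3),
$$\|e_t\|^2\le C\,\frac{n\Lambda}{k^2}\,a_t\log^7p\le\sigma^2p^{-\zeta}a_t=\sigma^2a_{t+1}.$$
This proves (6).

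**The transcript.** For $t=1,\dots,M$, draw two fresh $n\times p$ matrices:

- $N_t$ has independent rows with law $\mathcal N(0,\ \sigma^2I-e_{t-1}e_{t-1}^\top/a_t)$.
- $N_t'$ has independent columns with law $\mathcal N(0,\ \sigma^2I-d_td_t^\top/b_t)$.

If one of these covariances is not positive semidefinite, set the corresponding matrix to zero. By (6), this has negligible probability.

Let $H$ consist of $z$ and all the $\xi_t,\eta_t,N_t,N_t'$. The matrices are generated from the observations alone, so they do not change the posterior of $(y,\theta)$. The observations act coordinatewise on a product prior, which gives property 1. The bound $2\pi_j$ above gives property 2.

Define
$$A_t=\frac{\xi_te_{t-1}^\top}{\sqrt{a_t}}+N_t,\qquad A_t'=\frac{d_t\eta_t^\top}{\sqrt{b_t}}+N_t',\qquad F=\sum_{t=1}^M(A_t+A_t')-\bar y\bar\mu^\top.$$

**Independence of the noise.** Write $A_t=ye_{t-1}^\top+\sigma Z_t$ and $A_t'=d_t\mu^\top+\sigma Z_t'$, so that
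$$\sigma Z_t=\frac{g_te_{t-1}^\top}{\sqrt{a_t}}+N_t,\qquad\sigma Z_t'=\frac{d_th_t^\top}{\sqrt{b_t}}+N_t'.$$
Reveal $(y,\theta,z)$ first, and then the pairs
$$(g_1,N_1),\ (h_1,N_1'),\ (g_2,N_2),\ (h_2,N_2'),\ \dots$$
in this order. The vector $e_{t-1}$ is determined before $(g_t,N_t)$ is revealed, and $d_t$ is determined before $(h_t,N_t')$.

Hence each $Z_t$ and $Z_t'$ is standard Gaussian given everything revealed earlier, provided that its covariance condition holds. When the condition fails, replace that matrix, in the analysis only, by a fresh standard Gaussian matrix. After this negligible change, the $2M$ matrices are independent standard Gaussians, and they are independent of $(y,\theta,z)$.

**Assembling the matrix.** We have $\sum_{t=1}^Md_t=\bar y$ and $\sum_{t=1}^Me_{t-1}=\bar\mu-e_M$. Therefore
$$F+(y-\bar y)(\mu-\bar\mu)^\top+\sigma Z_0=y\mu^\top+\sigma\sum_{t=1}^M(Z_t+Z_t')+\big(\sigma Z_0-ye_M^\top\big).$$
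By (6), the squared Frobenius norm of $ye_M^\top$ is at most
$$na_{M+1}\le p^{2-\zeta M}\le p^{-6}.$$
The matrix $Z_0$ is independent of all the other variables. Deleting the term $ye_M^\top$ therefore changes the joint law by $O(p^{-3})$.

What remains is $y\mu^\top$ plus $2M+1$ independent Gaussian matrices with entry variance $\sigma^2$. Their sum is standard Gaussian and independent of $(y,\theta,z)$. This proves property 3. ∎

## Appendix C. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Divide the $2M(K+1)$ parts into $2M$ groups. Each group has $K$ ordinary parts and one special part. A guess chooses one vertex, called an anchor, from every special part. It is correct if all the anchors lie in the clique.

A row index of level $\ell$ specifies one ordinary vertex in each of groups $1,\dots,\ell$. Complete it to an $M$-set using the anchors of groups $\ell+1,\dots,M$. Add one extra row, consisting of the first $M$ anchors. Define the columns, indexed by $\mathcal I$, in the same way from groups $M+1,\dots,2M$.

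For each row and column, record whether their union is a hyperedge. Different entries correspond to different $2M$-sets. Under the null law, all entries are thus independent fair bits.

Under the planted law with the correct guess, let $u$ and $v$ indicate the row and column indices in $\mathcal I$ whose vertices all lie in the clique. Each part has exactly one clique vertex, so $u$ and $v$ are selectors. The extra row also lies in the clique. An entry equals $1$ if both its row and its column lie in the clique. All other entries are independent fair bits.

It remains to apply a rejection kernel [11, 12]. Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\tau,1)$. Replace each $1$ by a draw from $f_1$. Replace each $0$ by a draw from the density proportional to $(2f_0-f_1)_+$, using rejection sampling from $f_0$ with at most $p$ attempts. Since $\tau=1/\log p$,
$$\int(f_1-2f_0)_+\le\mathbb P\big(\mathcal N(\tau,1)>\tau^{-1}\log2\big)=e^{-\Omega(\log^2p)}.$$
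A fair bit is therefore mapped to within negligible distance of $f_0$. There are polynomially many entries, so the total error is negligible. Let $W_0$ be the image of the extra row, and let $W$ be the image of the others. ∎

**Proof of Lemma 2.** Order the variables by decreasing variance, so that $\mathrm{Var}(c_j)\le V/\sqrt j$. Assign $j$ to the least level $\ell\ge1$ with $j\le K^{2\ell}$. This level is at most $M$, because $K^{2M}\ge p^2$. The variables of level $\ell$ have variance at most $V/K^{\ell-1}$. Distribute them among the $K^\ell$ blocks of that level, with at most $K^\ell$ variables per block.

For $i$ in the block assigned to $j$, let $\Phi_{ji}$ be an independent copy of $c_j$. Set all other entries to zero. A selector picks exactly one copy of each $c_j$, which proves the first claim.

After permuting rows and columns, $\Phi$ is block diagonal. A block of level $\ell$ has $B^\ell$ columns and at most $K^\ell\le B^\ell$ rows. The sum of the variances in any of its rows or columns is at most
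$$VB^\ell/K^{\ell-1}\le2^MK^2V=:V_0.$$
The rectangular matrix Bernstein inequality [16, Theorem 1.6] bounds the probability that this block has norm at least $t$ by
$$2B^\ell\exp\Big(-\frac{t^2/2}{V_0+Rt/3}\Big).$$
At $t=(\sqrt{V_0}+R)\log^2p$ this is negligible. A union bound over the polynomially many blocks proves the second claim. ∎
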